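# Three Derivatives and No More: Optimal Exponents for Decentralized Matrix Optimization When Gradients Are Sampled at the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized stochastic nonconvex optimization over $m\times n$ matrices with Lipschitz gradients, Lipschitz $p$th derivatives ($p\ge2$), and bounded noise covariance. *DeMuon* samples gradients at its iterates and has average error $\mathcal O(K^{-1/4})$ after $K$ iterations. *DeMuon-A* reaches $\mathcal O(K^{-p/(3p+1)})$ by sampling at extrapolated points that do not enter the error. We determine the best exponent for methods that sample only at their iterates. For a fixed graph and fixed $n$, in the worst case over $m$, their minimax error is $K^{-2/7+o(1)}$ for $p=2$ and $K^{-3/10+o(1)}$ for every $p\ge3$. They can therefore match the exponent of *DeMuon-A* if and only if $p\le3$. More generally, when the error is averaged in the $q$th power, $1\le q\le2$, the optimal exponent is $1/(d+\max\{d,q\})$, where $d=7/4$ for $p=2$ and $d=5/3$ for $p\ge3$. The lower bound covers randomized methods with unlimited communication. The upper bound counts samples and communication but not arithmetic, and it carries a factor $\sqrt{\min\{m,n\}}$ in the nuclear norm.

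## 1 Introduction

*Muon* (Jordan et al., 2024) optimizes a matrix variable by averaging stochastic gradients and moving along the polar factor of the average:
$$M^{(k)}=(1-\theta)M^{(k-1)}+\theta G(X^{(k)};\xi^{(k)}),\qquad X^{(k+1)}=X^{(k)}-\eta\,\mathrm{msgn}(M^{(k)}).$$
He et al. (2025a) extended it to the problem
$$\min_{X\in\mathbb R^{m\times n}} f(X):=\frac1N\sum_{i=1}^Nf_i(X),$$
in which node $i$ of a directed graph $\mathcal G$ has stochastic access to $\nabla f_i$ alone. Their method *DeMuon* has average stationarity error $\mathcal O(K^{-1/4})$. When the $p$th derivatives are Lipschitz, their accelerated method *DeMuon-A* improves this to $\mathcal O(K^{-p/(3p+1)})$.

The two guarantees differ in kind. *DeMuon*, like SGD and *Muon*, samples gradients at the points whose stationarity is measured. We call such methods *on-iterate*. *DeMuon-A* samples at $p-1$ extrapolated points, and the gradients there are not counted in its error. The distinction matters whenever feedback is available only for the model in use. It also leaves open whether the acceleration comes from smoothness alone or needs the uncounted points as well.

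We answer this question at the level of exponents, through three results.

- We prove a lower bound for all randomized on-iterate methods when $m$ is large. In particular, no order of smoothness takes their average error below order $(NK)^{-3/10}$.
- We construct an on-iterate method, *DeProbe*, that matches the lower bound up to a factor $K^{o(1)}$ when the graph and $n$ are fixed. It establishes what is attainable, and we do not claim that it is computationally efficient.
- We obtain the optimal exponent for every moment $q\in[1,2]$ of the error. It is constant up to a critical moment and decreases afterwards. The critical moment equals the exponent of deterministic gradient complexity, $7/4$ or $5/3$.

The table lists the exponent $a$ in the rate $K^{-a}$, for a fixed graph and fixed $n$, in the worst case over $m$.

| | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| *DeMuon* guarantee, $q=1$ | $1/4$ | $1/4$ | $1/4$ |
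| *DeMuon-A* guarantee, $q=1$ | $2/7$ | $3/10$ | $p/(3p+1)$ |
| Optimal on-iterate, $q=1$ | $2/7$ | $3/10$ | $3/10$ |
| Optimal on-iterate, $q=2$ | $4/15$ | $3/11$ | $3/11$ |

We next describe the closest earlier results. Appendix A discusses further work and the sources of our techniques.

Drori & Shamir (2020) showed that SGD cannot improve on $K^{-1/4}$ for the average gradient norm at its iterates, even on convex quadratics. Their bound concerns SGD, whereas ours concerns every on-iterate method.

Under a Lipschitz Hessian, the rate $K^{-2/7}$ was obtained by Fang et al. (2019), Cutkosky & Mehta (2020), Cutkosky et al. (2023) and Patitucci et al. (2025). He (2024) and He et al. (2025b) obtained $K^{-p/(3p+1)}$ by multi-extrapolation. These guarantees concern averaged points or a sequence other than the sampled one.

For exact gradients, Carmon et al. (2017) obtained the complexities $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$ up to logarithms, and Zhou (2026) proved matching lower bounds. Thus deterministic complexity stops improving at $p=3$, while stochastic complexity keeps improving. We show that the barrier at $p=3$ returns once the sampled points are counted.

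Section 2 states the model, Section 3 the lower bound, and Section 4 the method and the minimax theorem. The proofs are in Appendices B–D.

## 2 Notation and assumptions

We write $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|$ for the spectral, nuclear and Frobenius (or Euclidean) norms. The closed Frobenius ball is $B(x,r)$. The $k$th derivative is denoted by $\mathcal D^k$. For a $k$-linear form, $\|\cdot\|_*$ is its maximum over arguments of spectral norm at most one. Given local matrices $X_1,\dots,X_N$, let $\mathbf X$ be their vertical stack, and put
$$\bar X=\frac1N\sum_iX_i,\qquad \bar g(\mathbf X)=\frac1N\sum_i\nabla f_i(X_i).$$

**Assumption 1.**

(a) $f(0)-\inf f\le\Delta$.

(b) $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L_*\|X-Y\|$ for all $X,Y,i$.

(c) The samples $\xi_i^{(k)}$ are independent. For a given nonzero $V\in\mathbb R^{n\times n}$ and all $X,i$, the noise $Z=G_i(X;\xi_i)-\nabla f_i(X)$ satisfies $\mathbb E[Z]=0$ and $\mathbb E[Z^TZ]\preceq V^TV$.

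(d) The graph $\mathcal G$ is strongly connected and has diameter at most $D$, where $D\ge1$.

**Assumption 2.** For some integer $p\ge2$, each $f_i$ is $C^p$, and $\|\mathcal D^pf_i(X)-\mathcal D^pf_i(Y)\|_*\le L_{p,*}\|X-Y\|$ for all $X,Y$.

**Definition 1.** An *on-iterate method* starts from $\mathbf X^{(0)}=\mathbf 0$. At iteration $k$, node $i$ receives the single sample $G_i(X_i^{(k)};\xi_i^{(k)})$, communicates with its neighbors, and selects $X_i^{(k+1)}$ by any measurable, possibly randomized, rule. The graph and the constants in the assumptions are known to the method.

We combine the stationarity and consensus errors of He et al. (2025a) into
$$\mathcal E_q(K):=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\big(\|\bar g(\mathbf X^{(k)})\|_*+L_*\|\mathbf X^{(k)}-\mathbf 1\otimes\bar X^{(k)}\|\big)^q\Big]\Big)^{1/q}.$$

**Remark 1.** (i) These are the assumptions of He et al. (2025a), with the starting point moved to the origin. We take $V$ square because only $V^TV$ matters. Their primitive mixing matrix implies (d). Their convergence theorems bound $\mathcal E_1(K)$.

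(ii) Definition 1 does not restrict step lengths or memory. A method may probe a distant point, but that point is then an iterate and contributes to $\mathcal E_q(K)$.

Throughout, we set
$$\rho:=\min\{p,3\},\qquad d:=\frac{3\rho+1}{2\rho}.$$
Thus $d=7/4$ for $p=2$ and $d=5/3$ for $p\ge3$.

## 3 A lower bound for on-iterate methods

The hard instances are chains of hidden coordinates. The oracle reveals the next coordinate with probability proportional to the square of its partial derivative. A method can raise this probability by sampling far away, but it then pays for a large gradient. The following theorem quantifies this. Its proof is in Appendix C.

**Theorem 1 (lower bound).** *Fix $p\ge2$, $n\ge1$, positive $\Delta,L_*,L_{p,*}$, and $V\ne0$. There are $c,\epsilon_0>0$, depending only on $p,\Delta,L_*,L_{p,*},\|V\|$, such that the following holds. For each $\epsilon\in(0,\epsilon_0]$ there is an $m_0$, bounded by a polynomial in $1/\epsilon$, such that whenever $m\ge m_0$, $q\in[1,2]$ and*
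$$NK\le c\,\epsilon^{-d-\max\{d,q\}},$$
*every on-iterate method has $\mathcal E_q(K)>\epsilon$ on some instance satisfying Assumptions 1 and 2. This holds on every strongly connected graph, with unlimited communication and $f_1=\dots=f_N$.*

**Remark 2.** For $q=1$ and $p\ge3$, the theorem gives an error of order at least $(NK)^{-3/10}$. On the same instances, *DeMuon-A* with a contracting mixing matrix has error $\mathcal O(K^{-p/(3p+1)})$, uniformly in $m$ (He et al., 2025a, Theorem 6). It uses only $p-1$ times as many gradients. Since $p/(3p+1)>3/10$ for $p\ge4$, it is then polynomially faster in the worst case than every on-iterate method, including *DeMuon* under any tuning.

## 4 DeProbe: An on-iterate method with the optimal exponent

In this section we regard $\mathbb R^{m\times n}$ as a Euclidean space and write its points in lower case. Let $\mathcal F$ be the convex class of $C^\rho$ functions whose derivatives of orders $1,\dots,\rho$ are $1$-Lipschitz in the Euclidean operator norms. By Lemma 1 in Appendix B, we may assume that $f\in\mathcal F$ after division by a known constant.

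We call $\hat g$ an *$(\alpha,\delta)$-estimate* of $g$ if $|\hat g-g|\le\alpha|\hat g|+\delta$. For a small accuracy $\epsilon$, define
$$J=\big\lceil\sqrt{\ln(1/\epsilon)}\,\big\rceil,\qquad \kappa=\epsilon^{-1/(6+J\rho/(\rho-1))},\qquad \beta=\kappa^{-3}.$$
For $0\le j\le J$, define
$$\lambda_j=\kappa^{-j},\qquad s_j=\lambda_j^{1/(\rho-1)},\qquad \delta_j=\beta^2\lambda_js_j,\qquad \alpha_j=16^{j-J}\beta.$$
Then $\delta_J=\epsilon$. Finally, put $\tau_1=\kappa$, $\tau_j=\kappa^j-\kappa^{j-1}$ for $j\ge2$, and
$$\gamma=\tfrac12\beta^4\lambda_Js_J^2,\qquad k_0=\lceil8\sqrt\kappa\,\rceil,\qquad k_1=\lceil\log_2(2\kappa/\alpha_0)\rceil.$$

All nodes hold the same iterate. They access the objective through one routine, $\mathrm{Query}(z,\delta)$, specified in Appendix D.3. It keeps the iterate at $z$ until it has, with high probability, an $(\alpha_0,\delta)$-estimate of $\nabla f(z)$. It therefore leaves quickly when the gradient is large.

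*DeProbe* works in epochs. An epoch has an anchor $x$ and proceeds as if $f\ge f(x)-\gamma$ on $B(x,2)$. Under this hypothesis, level $j$ of Algorithm 1 evaluates the gradient of a local Moreau envelope with curvature at most $\lambda_j$. It makes a few accurate calls to level $j-1$ to measure residuals, and about $\sqrt\kappa$ times as many coarse calls to solve linear systems.

> **Algorithm 1: $\mathrm{Eval}(j,z,\delta)$ with anchor $x$**
>
> If $j=0$: abort the epoch if $|z-x|>1$, and otherwise return $\mathrm{Query}(z,\delta)$.
>
> If $j\ge1$: set $u_0=0$. For $k=0,\dots,k_1$, compute
> $$v_k=\mathrm{Eval}(j-1,\ z-\tau_ju_k,\ \delta/16),$$
> and, if $k<k_1$, set $u_{k+1}=u_k-\mathrm{Solve}_j(u_k-v_k)$. Return $v_{k_1}$.
>
> $\mathrm{Solve}_j(b)$ returns the mean of $a_0,\dots,a_{k_0-1}$, where $a_{-1}=a_0=0$ and
> $$a_{i+1}=2a_i-a_{i-1}-\kappa^{-1}\big(\hat A_j(a_i)-b\big).$$
> Here $\hat A_j(0)=0$, and for $a\ne0$,
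> $$\hat A_j(a)=a+\frac{\tau_j|a|}{\beta s_{j-1}}\,\mathrm{Eval}\Big(j-1,\ x+\beta s_{j-1}\frac a{|a|},\ \delta_{j-1}\Big).$$

The output of Eval is always the answer to its last query. If the hypothesis holds and the answers are valid, the output at level $J$ is small. If it is not small, the answers refute the hypothesis. We show in Lemma 8 that they then determine a random step that decreases, in expectation, *every* function in $\mathcal F$ consistent with them.

> **Algorithm 2: DeProbe**
>
> For each of $\lceil10\log_2(1/\epsilon)\rceil$ rounds, set $x=0$ and repeat the following epoch $\lceil2\Delta/\gamma\rceil$ times.
>
> 1. Run $\mathrm{Eval}(J,x,\epsilon)$ with anchor $x$.
> 2. If it returns a matrix of norm at most $3\epsilon$, the epoch *succeeds*. Remain at the last query point for all later iterations.
> 3. Otherwise, draw $h$ from the distribution in Lemma 8 and replace $x$ by $x+h$.
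>
> If no epoch succeeds, remain at $0$.

The next two theorems are proved in Appendix D.4.

**Theorem 2 (convergence).** *Suppose that Assumptions 1 and 2 hold, and let $\chi>0$. There is a constant $C$, depending only on $\chi,p,\Delta,L_*,L_{p,*},|V|$, with the following property. For every $\epsilon\in(0,1)$, DeProbe, run with a suitable constant multiple of $\epsilon$, satisfies*
$$\mathcal E_q(K)\le\sqrt{\min\{m,n\}}\;\epsilon$$
*for all $q\in[1,2]$ and all*
$$K\ge C\epsilon^{-\chi}\Big(\frac{\epsilon^{-d-\max\{d,q\}}}N+D\,\epsilon^{-d-q}\Big).$$
*Its consensus error is zero, and it sends at most one matrix per edge per iteration.*

**Theorem 3 (minimax exponent).** *Fix $p\ge2$, $q\in[1,2]$, $n$, positive $\Delta,L_*,L_{p,*}$, $V\ne0$, and a strongly connected graph. Let $\mathcal E_q^\star(K)$ be the supremum over $m$ of the minimax value of $\mathcal E_q(K)$ for on-iterate methods under Assumptions 1 and 2. Then*
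$$\mathcal E_q^\star(K)=K^{-\frac1{d+\max\{d,q\}}+o(1)}\qquad\text{as }K\to\infty.$$

**Remark 3.** (i) For $q=1$ and $ND\le\epsilon^{1-d}$, the first term in Theorem 2 dominates. The method then has linear speedup in $N$, as does the lower bound.

(ii) The factor $\sqrt{\min\{m,n\}}$ arises only when the Frobenius norm is converted to the nuclear norm. We do not know whether it can be removed. In this respect the bound is weaker than that of *DeMuon-A*.

(iii) The distribution in step 3 comes from a separation argument. Selecting it needs no further samples, but we give no efficient way to compute it.

# Appendix

## A Related works

**Muon and decentralized methods.** Zhang et al. (2026a) place decentralized *Muon* in a primal–dual framework. Zhang & Lin (2026) accelerate *Muon* under a Lipschitz Hessian by gradient transport. Our lower bound does not depend on the update rule or the communication scheme. The error $\mathcal E_2$ is closely related to the local regret of Hazan et al. (2017).

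**Lower bounds.** Revealing a chain through rare oracle events is due to Arjevani et al. (2020, 2023), and the exponents for $q=1$, $p\le3$ are those of the usual sample lower bounds. Our scalar potential is from Carmon et al. (2021). Inserting a long quadratic block between nonconvex coordinates is the idea of Zhou (2026), which we implement with a weighted path. Zhou et al. (2026) and Zhang et al. (2026b) treat randomized methods with exact gradients, and the case analysis in Lemma 2(iii) follows Lemma A.2 of the latter. Our addition is to bound the probability of revelation by the gradient at the sampled point. For $p\ge4$ this uses a saturating coupling together with the quartic growth of the potential.

**Upper bounds.** Algorithm 1 draws on iterative refinement, recursive Chebyshev solvers (Spielman & Teng, 2014), and acceleration through proximal subproblems (Lin et al., 2015). Assuming favorable structure and making progress when it is refuted goes back to Carmon et al. (2017). Their certificate uses function values, while Lemma 8 uses only approximate gradients. The routine Query uses the median device of Nemirovski & Yudin (1983).

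## B Proof overview

The lower bound uses two chains. The first has about $\epsilon^{-(\rho+1)/\rho}$ coordinates, and revealing one adds about $\epsilon^{q-2}$ to the sum of $q$th powers of the gradients. The second has about $\epsilon^{-d}$ coordinates, and revealing one adds a constant. Comparing these totals with $NK\epsilon^q$ gives the exponents $2d$ and $d+q$.

For the upper bound, a query with tolerance $\delta$ adds about $\delta^{q-2}$ to the same sum. Moving down one level multiplies the number of coarse calls by about $\sqrt\kappa$ and divides $\delta^{d-2}$ by $\sqrt\kappa$. At $q=d$, all levels therefore cost about the same.

We first record the normalization used in Section 4.

**Lemma 1.** *There is $c_0>0$, depending only on $p,L_*,L_{p,*}$, such that $f/c_0\in\mathcal F$.*

*Proof.* Since $\|H\|\le|H|\le\|H\|_*$, both Lipschitz assumptions hold for $f$ in the Euclidean norms. This settles $p=2$.

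Let $p\ge3$ and $|H|=1$. The function $u(t)=\mathcal D^2f(X+tH)[H,H]$ is bounded by $L_*$, and $u^{(p-2)}$ is $L_{p,*}$-Lipschitz. Its Taylor polynomial of degree $p-2$ at $0$ is therefore bounded by $L_*+L_{p,*}$ on $[0,1]$. Hence its coefficients are bounded by $C_p(L_*+L_{p,*})$. By polarization, the derivatives of $f$ of orders $3,\dots,p$ are uniformly bounded, which gives the claim. ∎

## C Proof of the main result in Section 3

### C.1 The two chains

For $R\ge1$, let
$$\Upsilon(v)=120\int_1^v\frac{t^2(t-1)}{1+t^2/R^2}\,dt.$$
We use the following facts (Carmon et al., 2021; see also Zhou, 2026): $\Upsilon\ge0$, $\Upsilon(0)\le10$, and $\Upsilon^{(k)}$ is $C_kR^{3-k}$-Lipschitz for each $k\ge1$, where $C_k$ depends only on $k$.

Let $b,T$ be positive integers and $\ell=bT$. For $y\in\mathbb R^\ell$, put $z_0=1$. For $i\ge1$, put $z_i=y_i$ if $b$ divides $i$, and $z_i=\sqrt b\,y_i$ otherwise. Define
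$$F(y)=b\sum_{i=1}^\ell h(z_i-z_{i-1})+\sum_{t=1}^T\Upsilon(z_{bt}).$$
In *type I*, $b=1$ and $h(t)=R^2(\sqrt{1+t^2/R^2}-1)$. In *type II*, $h(t)=t^2/2$.

**Lemma 2.** *Both types have properties (i)–(iii), and type I also has (iv).*

(i) *$F\ge0$, $F(0)\le b/2+10T$, and $\langle\nabla F(y),y\rangle\ge-14\ell$. The gradient is $C(b^2+R^2)$-Lipschitz, and $\mathcal D^pF$ is $C_pR^{3-p}$-Lipschitz.*

(ii) *If $y$ is supported on its first $j$ coordinates, then $\nabla F(y)$ is supported on its first $j+1$.*

(iii) *If $y_\ell<9/10$, then $|\nabla F(y)|\ge1/8$.*

(iv) *If $y_\ell<9/10$, then $h'(z_j)^2\le32|\nabla F(y)|$ for all $0\le j\le\ell$.*

*Proof.* In both types, $h'$ is odd and increasing, and $t/\sqrt{1+t^2}\le h'(t)\le t$ for $t\ge0$.

(i) The value bounds are immediate. In $\langle\nabla F(y),y\rangle$, the couplings with $i\ge2$ contribute nonnegative terms. The first contributes $bh'(z_1-1)z_1\ge-b$, and $v\Upsilon'(v)\ge-120\max_{[0,1]}v^3(1-v)>-13$.

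The Hessian of the coupling sum has norm at most $4b^2$. Its $p$th derivative is constant in type II, and is $C_pR^{1-p}$-Lipschitz in type I by scaling. The terms $\Upsilon$ act on distinct coordinates, so the stated smoothness bounds follow.

(ii) This holds because $h'(0)=\Upsilon'(0)=0$.

(iii) Put $v_t=z_{bt}$ for $0\le t\le T$, $v_{T+1}=v_T$, and
$$r_t=h'(v_t-v_{t-1})+h'(v_t-v_{t+1})+\Upsilon'(v_t),\qquad 1\le t\le T.$$
Then $r_t$ is the derivative of $F$ along the direction that changes $z_i$ by $(1-|i-bt|/b)_+$. For type II, this is because the coupling terms telescope. The direction has norm at most $2$ in the variable $y$. It thus suffices to show that $\max_t|r_t|\ge1/4$. Suppose not.

If $\min_tv_t\le-1/10$, then at a minimizing index both coupling terms are nonpositive and $\Upsilon'(v_t)\le-120/101$. This is impossible, so all $v_t>-1/10$.

Let $t$ be the first index with $v_t<9/10$. If $v_t\ge1/10$, then
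$$r_t\le(v_t+0.1)-60v_t^2(1-v_t)\le2v_t-5.4v_t\le-0.34.$$
If $v_t<1/10$, then $r_t\le-h'(0.8)+0.2\le-0.42$. Both cases are contradictions.

(iv) If $|z_j|\le2$, use (iii). Otherwise, let $t$ maximize $|v_t|$. At this index the coupling terms do not oppose $\Upsilon'(v_t)$. Since $r_t=\partial_tF(y)$ in type I,
$$|\nabla F(y)|\ge|\Upsilon'(v_t)|\ge60\min\{|v_t|,R\}^2\ge h'(z_j)^2.\qquad∎$$

### C.2 Hiding the chain

Let $U\in\mathbb R^{m\times\ell}$ have orthonormal columns $u_1,\dots,u_\ell$. Put $\mu=1/(4000\ell)$ and
$$\varphi(x)=F(U^Tx)+\tfrac\mu2|x|^2.$$
Writing $y=U^Tx$ and using Lemma 2(i), we have
$$|\nabla\varphi(x)|^2\ge|\nabla F(y)|^2+\mu^2|x|^2-1/128.\tag{1}$$
Together with Lemma 2(iii), this gives
$$y_\ell<9/10\quad\Longrightarrow\quad|\nabla\varphi(x)|\ge\tfrac12|\nabla F(y)|\ge\tfrac1{16}.\tag{2}$$

**Lemma 3.** *Let $M\ge1$ be an integer, $\varsigma\ge1$ and $q\in[1,2]$. Put $\Lambda=2048\varsigma^{-2}$ for type I and $\Lambda=32\varsigma^{-q}$ for type II. For each $U$ there is an unbiased oracle for $\nabla\varphi$ with variance at most $\varsigma^2$ such that the following holds. If $m$ exceeds a fixed polynomial in $M,\ell,R$ and $U$ is uniformly distributed, then any $M$ adaptive, possibly randomized, queries satisfy*
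$$\mathbb E\sum_{k=1}^M|\nabla\varphi(x_k)|^q\ge\frac34\min\Big\{\frac M{256},\frac\ell{8\Lambda}\Big\}.$$

*Proof.* **The oracle.** Let $L_F=C(b^2+R^2)\ge1$ be a Lipschitz constant of $\nabla F$, and put $w=1/(10L_F\sqrt{\ell M})$. For $y=U^Tx$, let $j$ be the last index with $|y_j|>w$, or $j=0$ if there is none. Let $y^-$ be $y$ with all coordinates after $j$ set to zero. By Lemma 2(ii),
$$\nabla F(y)=Z_1+Z_2+Z_3,$$
where $Z_1$ consists of the first $j$ coordinates of $\nabla F(y^-)$, $Z_2$ consists of its coordinate $j+1$ (zero if $j=\ell$), and $Z_3=\nabla F(y)-\nabla F(y^-)$. Note that $|Z_3|\le1/(10\sqrt M)$.

Put $\pi(Z)=\min\{1,2|Z|^2/\varsigma^2\}$. With independent uniform variables $\xi,\xi'\in[0,1]$ and the convention $0/0=0$, the oracle returns
$$\mu x+U\Big(Z_1+\frac{\mathbf 1\{\xi<\pi(Z_2)\}}{\pi(Z_2)}Z_2+\frac{\mathbf 1\{\xi'<\pi(Z_3)\}}{\pi(Z_3)}Z_3\Big).$$
It is unbiased, and each of the two random terms has variance at most $\varsigma^2/2$. We call the event $\xi<\pi(Z_2)$ a *hit*.

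**The price of a hit.** We claim that
$$y_\ell<9/10\quad\Longrightarrow\quad\pi(Z_2)\le\Lambda|\nabla\varphi(x)|^q.\tag{3}$$
For type II, (2) gives $|Z_2|\le|\nabla F(y)|+1/10\le4|\nabla\varphi(x)|$, and we apply $\min\{1,t^2\}\le t^q$. For type I, $|Z_2|\le|h'(z_j)|$. Lemma 2(iv) and (2) then give
$$|Z_2|^2\le64|\nabla\varphi(x)|\le1024|\nabla\varphi(x)|^q.$$
This proves (3).

**An auxiliary run.** Run the algorithm with the same random variables against an auxiliary oracle with a counter $\iota$, initially $0$. This oracle replaces $y_i$ by zero for $i>\iota$ before computing $Z_1$ and $Z_2$, and it omits $Z_3$. After a hit, it increases $\iota$ by one, up to $\ell$.

Each answer depends on $U$ only through the columns up to the updated counter. By induction, conditionally on the history and on $u_1,\dots,u_\iota$, the remaining columns form a uniform orthonormal frame in the orthogonal complement. Hence the conditional expectation of $\langle u_i,x\rangle^2$ is at most $|x|^2/(m-\ell)$ for $i>\iota$.

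Call a query *far* if $|x|>(M+1)/\mu$. Consider three events in the auxiliary run.

1. Some query that is not far has $|\langle u_i,x\rangle|>w$ for an $i>\iota$. By Markov's inequality, this has probability at most $M\ell(M+1)^2/(\mu^2w^2(m-\ell))$, which is at most $1/16$ for polynomially large $m$.
2. Some query has $\xi'<1/(50M)$. This has probability at most $1/50$. Note that $\pi(Z_3)\le1/(50M)$ always.
3. At least $\ell$ hits occur among the queries at which the running sum of $\pi(Z_2)$, including the current term, is at most $\ell/8$. The expected number of such hits is at most $\ell/8$, so this has probability at most $1/8$.

With probability at least $3/4$, none of these occurs. On that event, stop at the first query that is far or makes the running sum exceed $\ell/8$. Up to and including that query, the two runs query the same points and $\iota<\ell$. Each of these points that is not far has $|y_\ell|\le w$ and the same $Z_2$ in both runs.

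If the stopping query is far, it contributes at least $M$ by (1). If it is not far, (3) shows that the sum is at least $\ell/(8\Lambda)$. If there is no stopping query, (2) shows that the sum is at least $M/256$. ∎

### C.3 Proof of Theorem 1

Let $a=1000\epsilon$, and let $\nu$ be a top right singular unit vector of $V$. For a constant $S$ chosen below, set
$$s=Sa^{1/\rho},\qquad T=\Big\lfloor\frac\Delta{11as}\Big\rfloor,\qquad \varsigma=\frac{\|V\|}a.$$
Take $R=1$ if $p=2$, and $R=a^{-1/3}$ if $p\ge3$. In type II, take $b=\lceil a^{d-2}\rceil$. For small $\epsilon$, we have $R,\varsigma\ge1$ and $T\ge b$.

Give every node the objective $f(X)=as\,\varphi(X\nu/s)$. Its stochastic gradient is $a\hat g\nu^T$, where $\hat g$ is the answer of Lemma 3 at $X\nu/s$. The noise covariance is at most $\|V\|^2\nu\nu^T\preceq V^TV$, and the initial gap is at most $11asT\le\Delta$.

Since $|X\nu|\le\|X\|$, the two smoothness constants are at most
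$$C\frac as(b^2+R^2)\le\frac{C'}S\qquad\text{and}\qquad C_p\frac a{s^p}R^{3-p}=\frac{C_p}{S^p}.$$
A sufficiently large $S$ therefore gives Assumptions 1 and 2.

The local objectives are equal, so
$$\|\nabla f(X_i)\|_*\le\|\bar g(\mathbf X)\|_*+2L_*\|\mathbf X-\mathbf 1\otimes\bar X\|.$$
Order the $M=NK$ samples by iteration and then by node. If $M\le32\ell/\Lambda$, Lemma 3 yields a $U$ for which $\mathcal E_q(K)^q\ge(a/2)^q\cdot3/1024$. It follows that $\mathcal E_q(K)\ge3a/2048>\epsilon$.

Finally, $\ell/\Lambda$ is of order $a^{-(\rho+1)/\rho-2}=a^{-2d}$ in type I, and of order $a^{-d-q}$ in type II. Use type I when $q\le d$ and type II otherwise. All of $M,\ell,R$ are polynomially bounded in $1/\epsilon$, and so is $m_0$. ∎

## D Proof of the main results in Section 4

We divide $f$, the samples, $\Delta$ and $V$ by the constant of Lemma 1, so that $f\in\mathcal F$. In D.1 and D.2, $C$ denotes an absolute constant. We take $\epsilon$ small enough that $\kappa$ exceeds each absolute constant required below.

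### D.1 Local Moreau envelopes

For $\rho=3$, a function can have substantial negative curvature close to an approximate minimizer. The next lemma gives control at points where the function value is small, which is enough for our purposes.

**Lemma 4.** *Let $F\in\mathcal F$ be nonnegative on $B(y,s)$, with $F(y)\le s^{\rho+1}$, and put $H=\nabla^2F(y)$. Then $H\succeq-3s^{\rho-1}I$. If moreover $\rho=3$, $|h|\le s$ and $\langle h,Hh\rangle\le s^4$, then $|\mathcal D^3F(y)[h]^3|\le48s^4$.*

*Proof.* For $|h|=s$, Taylor's theorem gives
$$0\le F(y+h)+F(y-h)\le2F(y)+\langle h,Hh\rangle+s^{\rho+1}/3.$$
This proves the first claim.

For the second, let $O(t)$ be the odd part of the cubic Taylor polynomial of $t\mapsto F(y+th)$. Nonnegativity at $\pm t$ gives $|O(t)|\le s^4+s^4/2+s^4/24\le2s^4$ for $|t|\le1$. Now use $\mathcal D^3F(y)[h]^3=8\,(O(1)-2O(1/2))$. ∎

**Lemma 5.** *Let $c=1/50$, $0<s\le1$ and $\lambda=s^{\rho-1}$. Let $F\in\mathcal F$ be nonnegative on $B(x,2)$, with $F(x)\le c^2\lambda s^2/2$. Put*
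$$S=\{y\in B(x,3cs):F(y)\le c^2\lambda s^2\}.$$
*For $|z-x|<cs$, there is a unique $y(z)\in S$ with $y(z)+\nabla F(y(z))/\lambda=z$. The map $g(z)=\nabla F(y(z))$ satisfies $|g(x)|^2\le2\lambda F(x)$ and*
$$\nabla g(z)=\lambda H(H+\lambda I)^{-1},\qquad\text{where }H=\nabla^2F(y(z))\succeq-\tfrac\lambda4I.$$
*Moreover, $\|\nabla g\|\le\lambda$, and $\nabla g$ is $(C\lambda/s)$-Lipschitz.*

*Proof.* Let $y$ minimize $F+\frac\lambda2|\cdot-z|^2$ over $B(x,2)$. Comparison with $x$ gives
$$F(y)+\tfrac\lambda2|y-z|^2\le F(x)+\tfrac\lambda2|x-z|^2\le c^2\lambda s^2.$$
Hence $y\in S$, the minimizer is interior, and $\nabla F(y)=\lambda(z-y)$. This proves existence. For $z=x$, it also gives the bound on $g(x)$.

Lemma 4 with radius $c^{2/(\rho+1)}s$ shows that $\nabla^2F\succeq-3c^{2/3}\lambda I\succeq-\frac\lambda4I$ on $S$. Let $y,y'\in S$ and $h=y'-y$. The trapezoidal rule for $\int_0^1\langle h,\nabla^2F(y+th)h\rangle\,dt$ has error at most $|h|^{\rho+1}$ for both values of $\rho$. Therefore
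$$\langle\nabla F(y')-\nabla F(y),h\rangle\ge-\big(\tfrac\lambda4+(6cs)^{\rho-1}\big)|h|^2\ge-\tfrac\lambda2|h|^2.$$
So $y(z)$ is unique and $2$-Lipschitz. By the inverse function theorem it is $C^{\rho-1}$, with derivative $Q=\lambda(H+\lambda I)^{-1}$ and $\|Q\|\le4/3$. The formula for $\nabla g=\lambda(I-Q)$ and its norm bound follow.

Let $\rho=2$. The resolvent identity gives $\nabla g(z)-\nabla g(z')=Q(H-H')Q'$, where primes refer to $z'$. This has norm at most $4|z-z'|$, and $\lambda/s=1$.

Let $\rho=3$. The derivative of $\nabla g$ is the symmetric form $\mathcal D^3F(y)[Q\,\cdot,Q\,\cdot,Q\,\cdot]$. For a unit vector $e$, put $h=\frac34sQe$. Then $|h|\le s$, and $\langle h,Hh\rangle\le s^4$ because $QHQ\preceq\frac\lambda4I$. Lemma 4 and polarization bound the form by $Cs=C\lambda/s$. ∎

### D.2 Analysis of one epoch

We say that an answer to $\mathrm{Query}(z,\delta)$ is *valid for $F$* if it is an $(\alpha_0,\delta)$-estimate of $\nabla F(z)$.

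**Lemma 6.** *Let $F\in\mathcal F$ satisfy $F\ge F(x)-\gamma$ on $B(x,2)$. If all answers in an epoch with anchor $x$ are valid for $F$, then the epoch succeeds.*

*Proof.* Add a constant so that $F(x)=\gamma$. Let $g_0=\nabla F$. For $j\ge1$, let $S_j,y_j,g_j$ be given by Lemma 5 with $s=s_j$. Put $B_j=B(x,\beta s_j)$. For all $j\ge0$ and $z\in B_j$,
$$|g_j(x)|\le\delta_j,\quad|g_j(z)|\le2\beta\lambda_js_j,\quad\|\nabla g_j(z)\|\le\lambda_j,\quad\|\nabla g_j(z)-\nabla g_j(x)\|\le C\beta\lambda_j.\tag{4}$$
For $j\ge1$, this follows from Lemma 5. For $j=0$, it follows from $F\in\mathcal F$ and $|\nabla F(x)|^2\le2\gamma$. The last bound is obtained from a gradient step of length $\min\{1,|\nabla F(x)|\}$.

We prove the following claim by induction on $j$.

*For $z\in B_j$ and $0<\delta\le\delta_j$, the call $\mathrm{Eval}(j,z,\delta)$ does not abort and returns an $(\alpha_j,\delta)$-estimate of $g_j(z)$.*

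The case $j=0$ is the hypothesis. Let $j\ge1$ and write $\tau=\tau_j$, so that $\tau\lambda_j\le1$ and $\tau\lambda_{j-1}\le\kappa$. We use repeatedly that an $(\alpha,\delta)$-estimate of $g$ has error at most $2(\alpha|g|+\delta)$ when $\alpha\le1/2$.

**Step 1: A fixed-point equation.** Put $u^*=g_j(z)$, $y=y_j(z)$ and $w^*=z-\tau u^*$. By (4), $|w^*-x|\le3\beta s_j$, so $w^*\in B_{j-1}$.

If $j=1$, then $w^*=y$. If $j\ge2$, then $w^*=y+\nabla F(y)/\lambda_{j-1}$ and $y\in S_j\subseteq S_{j-1}$, so $y_{j-1}(w^*)=y$ by uniqueness. In both cases,
$$g_{j-1}(w^*)=u^*,\qquad\nabla g_{j-1}(w^*)\succeq-\tfrac13\lambda_jI,$$
where the second relation uses $\nabla^2F(y)\succeq-\frac14\lambda_jI$.

Define the symmetric operator $A=I+\tau\nabla g_{j-1}(x)$. By (4),
$$\|I+\tau\nabla g_{j-1}(w)-A\|\le C\beta\kappa\qquad\forall w\in B_{j-1}.\tag{5}$$
Taking $w=w^*$ for the lower bound, we obtain $\frac12I\preceq A\preceq2\kappa I$.

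**Step 2: The linear solver.** By (4) and the induction hypothesis, the call inside $\hat A_j(a)$ returns $\beta s_{j-1}\nabla g_{j-1}(x)a/|a|$ up to an error $C\beta^2\lambda_{j-1}s_{j-1}$. Thus
$$|\hat A_j(a)-Aa|\le C\beta\kappa|a|.\tag{6}$$

First run the recursion of $\mathrm{Solve}_j(b)$ with $A$ in place of $\hat A_j$. Write an eigenvalue of $I-A/(2\kappa)$ as $\cos\psi$, with $\psi\in(0,\pi/2]$. Then $\sin\psi\ge1/(2\sqrt\kappa)$. On the corresponding eigenspace,
$$a_i=\Big(1-\frac{\cos((i+\frac12)\psi)}{\cos(\psi/2)}\Big)A^{-1}b.$$
Hence $|a_i|\le5|b|$. The mean of $a_0,\dots,a_{k_0-1}$ is $Pb$, where $P$ commutes with $A$ and $I-AP$ has eigenvalues $\sin(k_0\psi)/(k_0\sin\psi)$. Consequently,
$$\|I-AP\|\le\tfrac14,\qquad\|AP\|\le\tfrac54,\qquad\|P\|\le\tfrac52.$$

In the actual recursion, step $i$ is perturbed by at most $C\beta|a_i|$, by (6). A perturbation propagates with factors $\sin(l\psi)/\sin\psi$, $l\le k_0$, which are at most $k_0$ in absolute value. Since $k_0^2\beta\le C\kappa^{-2}$, induction on $i$ gives $|a_i|\le6|b|$ and
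$$|\mathrm{Solve}_j(b)-Pb|\le C\beta\kappa|b|.\tag{7}$$

**Step 3: Refinement.** Put $e_k=u_k-u^*$, $w_k=z-\tau u_k$ and $\omega=\alpha_{j-1}|u^*|+\delta/16$. Suppose that $w_k\in B_{j-1}$, as holds for $k=0$. Then $|g_{j-1}(w_k)|\le|u^*|+\kappa|e_k|$. The induction hypothesis and (5) give
$$u_k-v_k=Ae_k+\zeta_k,\qquad|\zeta_k|\le C\beta\kappa|e_k|+2\omega.\tag{8}$$
By (7),
$$e_{k+1}=(I-PA)e_k-P\zeta_k-r_k,\qquad|r_k|\le C\beta\kappa(|Ae_k|+|\zeta_k|).$$
Since $\beta\kappa^2=1/\kappa$ is small and $\frac12|e_k|\le|Ae_k|\le2\kappa|e_k|$, we obtain
$$|e_{k+1}|\le\tfrac12|e_k|+6\omega,\qquad|Ae_{k+1}|\le\tfrac12|Ae_k|+3\omega.\tag{9}$$

We have $e_0=-u^*$ and $\omega\le3\beta^2\lambda_js_j$. The first inequality in (9) thus gives $|u_{k+1}|\le2|u^*|+12\omega\le5\beta\lambda_js_j$. Hence $|w_{k+1}-x|\le6\beta s_j\le\beta s_{j-1}$, and the argument applies to every $k$.

The second inequality and the choice of $k_1$ give $|Ae_{k_1}|\le\alpha_0|u^*|+6\omega\le7\omega$. By (8), $v_{k_1}-u^*=(I-A)e_{k_1}-\zeta_{k_1}$. Since $A\succeq\frac12I$, we have $|(I-A)e|\le|Ae|$ for all $e$, and so $|v_{k_1}-u^*|\le10\omega$. Substituting $|u^*|\le|v_{k_1}|+|v_{k_1}-u^*|$ into $\omega$ and rearranging yields
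$$|v_{k_1}-u^*|\le16\alpha_{j-1}|v_{k_1}|+\delta.$$
This proves the claim.

Finally, $|g_J(x)|\le\delta_J=\epsilon$. The output $v$ of $\mathrm{Eval}(J,x,\epsilon)$ therefore satisfies $|v|\le2\epsilon+\beta|v|$, which gives $|v|\le3\epsilon$. ∎

The next lemma bounds the work in an epoch, whatever answers it receives.

**Lemma 7.** *The tolerances of the queries in an epoch lie in $[16^{-J}\epsilon,1]$ and satisfy $\sum\delta^{d-2}\le\epsilon^{d-2-o(1)}$. The number of queries obeys the same bound.*

*Proof.* The range is immediate from Algorithm 1. A call at level $j\ge1$ with tolerance $\delta\le\delta_j$ makes $k_1+1$ calls with tolerance $\delta/16$, and at most $k_0k_1$ calls with tolerance $\delta_{j-1}$. Since $2-d=(\rho-1)/(2\rho)$,
$$k_0\,\delta_{j-1}^{d-2}=k_0\,\kappa^{-1/2}\delta_j^{d-2}\le9\,\delta^{d-2}.$$
By induction, the sum over the queries of this call is at most $(Ck_1)^j\delta^{d-2}$. We have $k_1=\mathcal O(J)$, so $(Ck_1)^J=\epsilon^{-o(1)}$. Each term of the sum is at least one. ∎

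We now turn an unsuccessful epoch into progress.

**Lemma 8.** *Given the queries and answers of an unsuccessful epoch with anchor $x$, one can measurably select a finitely supported distribution $\Pi$ on $B(0,2)$ such that*
$$\mathbb E_{h\sim\Pi}[F(x+h)]\le F(x)-\gamma$$
*for every $F\in\mathcal F$ for which all the answers are valid.*

*Proof.* Let $\mathcal C$ be the set of such functions, normalized by $F(x)=0$. If it is empty, any distribution will do.

Each answer confines one value of $\nabla F$ to a closed ball, so $\mathcal C$ is convex. The first query is at $x$, so $\nabla F(x)$ is bounded on $\mathcal C$. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact under local uniform convergence of the derivatives up to order $\rho$.

By Lemma 6, each $F\in\mathcal C$ has $F(x+h)<-\gamma$ for some $h\in B(0,2)$. By continuity, $h$ may be taken rational. These are open conditions on $F$, so a finite set $Y$ of such points suffices for all of $\mathcal C$.

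The compact convex set $\{(F(x+h))_{h\in Y}:F\in\mathcal C\}$ is thus disjoint from the closed convex set $[-\gamma,\infty)^Y$. Separate them strictly by a linear functional that is larger on the second set. It is bounded below there, so its coefficients are nonnegative. After normalization, it is a distribution $\Pi$ with
$$\max_{F\in\mathcal C}\mathbb E_{h\sim\Pi}[F(x+h)]<-\gamma.\tag{10}$$

The inequality is strict, so the weights may also be taken rational. Select the first distribution satisfying (10) in a fixed enumeration of the rational ones. For fixed $\Pi$, the same compactness shows that (10) is an open condition on the anchor, queries and answers. The selection is therefore measurable. ∎

### D.3 Implementing a query on the graph

Let $\sigma=|V|$ and $k_2=\lceil104\ln(1/\epsilon)\rceil$. During $\mathrm{Query}(z,\delta)$, all nodes keep the iterate $z$. They run the following stage for $t=1,2,4,\dots$, with $r_t=6\sigma/\sqrt{Nt}$.

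1. Each node collects $k_2$ fresh batches of $t$ samples.
2. The network computes the $k_2$ averages over batch and nodes. Each is summed along a shortest-path tree toward a root and then broadcast, in at most $2D$ iterations. Samples received during communication are discarded.
3. Let $\hat g$ be the first average that is within $2r_t/3$ of more than half of the averages, or $0$ if there is none. Return $\hat g$ if $r_t\le\alpha_0|\hat g|+\delta$.

A stage is *faulty* if at most half of its averages are within $r_t/3$ of $g=\nabla f(z)$.

**Lemma 9.** *Let $\delta\in[16^{-J}\epsilon,1]$. A query has $\mathcal O(\log(1/\epsilon))$ stages, and each is faulty with conditional probability at most $\epsilon^{13}$. If no stage is faulty, the answer is valid for $f$, and the number $I$ of iterations used satisfies, for all $q\in[1,2]$,*
$$I\,|g|^q\le\epsilon^{-o(1)}\big(D|g|^q+\delta^{q-2}/N\big).$$

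*Proof.* The routine stops at the latest when $r_t\le\delta$, which bounds the number of stages. Each average has mean squared error at most $\sigma^2/(Nt)$, so it is within $r_t/3$ of $g$ with probability at least $3/4$. By Hoeffding's inequality, a stage is faulty with probability at most $e^{-k_2/8}\le\epsilon^{13}$.

In a stage that is not faulty, a suitable average exists. Since two majorities intersect, $|\hat g-g|\le r_t$. The stopping rule then guarantees validity. The rule is also met once $r_t\le\alpha_0|g|/2$. Hence
$$I\le\epsilon^{-o(1)}\Big(D+\frac1{N\max\{\alpha_0|g|,\delta\}^2}\Big).$$
Now use $\max\{\alpha_0|g|,\delta\}^2\ge(\alpha_0|g|)^q\delta^{2-q}$ and $\alpha_0=\epsilon^{o(1)}$. ∎

### D.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The root draws each random step and broadcasts it while the nodes remain at the last query point. This adds at most $D$ iterations to that query. All other decisions are deterministic functions of common data. The nodes therefore share one iterate $X^{(k)}$, and the communication claim holds.

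**Progress in a round.** Condition on the history at the start of a round. Let $E=\lceil2\Delta/\gamma\rceil\le\epsilon^{-(\rho+1)/\rho-o(1)}$, and let $x_e$ be the anchor after $e$ epochs. Let $\mathcal A_e$ be the event that the first $e$ epochs had no success and no faulty stage. Put $\Phi_e=\mathbb E[(f(x_e)-\inf f)\mathbf 1_{\mathcal A_e}]$.

The event $\mathcal A_{e+1}$ is determined before the next random step is drawn. Lemmas 8 and 9 therefore give
$$\Phi_{e+1}+\gamma\,\mathbb P(\mathcal A_{e+1})\le\Phi_e,\qquad\Phi_0\le\Delta.$$
The events decrease, so $\mathbb P(\mathcal A_E)\le\Delta/(\gamma E)\le1/2$. Since $|\nabla f|^2\le2(f-\inf f)$, we also have
$$\mathbb E\big[(|\nabla f(x_e)|+1)^q\,\mathbf 1_{\mathcal A_e}\big]\le4\Delta+2.\tag{11}$$

**Exceptional runs.** By Lemmas 7 and 9, the whole run has at most $\epsilon^{-3}$ stages for small $\epsilon$. The probability that some stage is faulty or no epoch succeeds is thus at most $2\epsilon^{10}$. All iterates lie in $B(0,2E+1)$, where $|\nabla f|=\mathcal O(\epsilon^{-2})$. These runs contribute $\mathcal O(\epsilon^6)$ to each $\mathbb E|\nabla f(X^{(k)})|^q$.

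**The remaining runs.** After a success with a valid answer, the gradient has norm at most $3(1+\alpha_0)\epsilon+\epsilon\le5\epsilon$.

Before the success, every query is within distance one of its anchor, so its gradient has norm at most $|\nabla f(x_e)|+1$. By Lemma 7, its tolerance satisfies
$$\delta^{q-2}\le\delta^{d-2}\,\epsilon^{-(d-q)_+-o(1)}.$$
Lemmas 7 and 9 and inequality (11) show that one epoch contributes at most
$$\epsilon^{d-2-o(1)}\big(D+\epsilon^{-(d-q)_+}/N\big)$$
to $\mathbb E\sum_k|\nabla f(X^{(k)})|^q$.

There are at most $\epsilon^{-(\rho+1)/\rho-o(1)}$ epochs, and $(\rho+1)/\rho+2-d=d$. For every $K$, we conclude that
$$\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla f(X^{(k)})|^q\le\mathcal O(\epsilon^q)+\frac{\epsilon^{-d-o(1)}}K\Big(D+\frac{\epsilon^{-(d-q)_+}}N\Big).$$
The constants and the $o(1)$ term do not depend on $m,n,N,D,K$ or $q$.

Since $q+(d-q)_+=\max\{d,q\}$, the right-hand side is $\mathcal O(\epsilon^q)$ for the stated values of $K$. Undo the normalization, rescale $\epsilon$ by a constant, and use $\|\cdot\|_*\le\sqrt{\min\{m,n\}}\,|\cdot|$. ∎

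*Proof of Theorem 3.* Put $r=d+\max\{d,q\}$. For large $K$, Theorem 1 with $\epsilon=(c/(NK))^{1/r}$ gives
$$\mathcal E_q^\star(K)\ge(c/(NK))^{1/r}.$$
Since $d+q\le r$ and $N,D,n$ are fixed, Theorem 2 gives $\mathcal E_q^\star(K)=\mathcal O(K^{-1/(r+\chi)})$ for every $\chi>0$. The two bounds together prove the theorem. ∎
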